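# OUTCOME-ONLY FEEDBACK AT FIXED MARGINALS: GENERIC IDENTIFICATION AND THE WORST-CASE PRICE OF MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When each logged episode carries a single scalar outcome, a history-dependent logger can conceal a policy's value despite good state–action coverage. We ask what a *given* one-step occupancy guarantees against all loggers that produce it. In every finite-horizon tabular MDP, almost every occupancy forces every such logger to identify every policy value.

We then determine the cost of this guarantee for $H$ binary decisions. For most marginals, including most marginals in $[0.49,0.51]^H$, the minimax number of episodes is $2^{(1+o(1))H^2}$, although there are only $2^H$ trajectories. Choosing the marginals carefully helps only beyond a sharp threshold. If every action has probability at least $2^{-\alpha H}$ for a fixed $\alpha<1$, some logger forces $2^{\Omega(H^2)}$ episodes. For $\alpha>1$, the best achievable worst-case outcome coefficient falls to $\Theta(\gamma^{2H})$, where $\gamma$ is the golden ratio. Geometrically decaying marginals attain this rate, and no marginals improve on it.

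## 1 INTRODUCTION

In offline RL with outcome-only feedback, the learner sees complete trajectories and a noisy total reward for each. For a Markov logger, one-step coverage controls the difficulty of learning (Jia et al., 2025; Yuan et al., 2025; Ren and Xie, 2026). Anonymous (2027) showed that this fails for loggers with memory. Their example draws a uniform first action and repeats it. Every action is covered, yet the value of switching actions is not identified.

That example uses a coincidence: the two steps have equal marginals. If the marginals were $0.50$ and $0.51$, every logger would have to switch at least one percent of the time, and every value would be identified. The marginals therefore limit what memory can hide. *Which occupancies protect against every logger, and how good can the protection be?*

We study this question through $\mathcal C_{\max}$, the largest outcome coefficient compatible with a given occupancy.

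**Contributions.**

- **Generic identification.** In any tabular MDP, $\mathcal C_{\max}$ is finite outside finitely many hyperplanes. It also obeys an explicit bound at most occupancies (Theorem 3.1).
- **The typical price of memory.** For $H$ binary decisions and most marginals, $\mathcal C_{\max}=2^{(1+o(1))H^2}$ (Theorem 4.1). The minimax sample size has the same form (Proposition 2.1).
- **A coverage threshold.** Every marginal vector whose actions all have probability at least $2^{-\alpha H}$, with $\alpha<1$ fixed, has $\mathcal C_{\max}\ge2^{\Omega(H^2)}$. The threshold $\alpha=1$ is exact (Theorem 4.2, Corollary 5.2).
- **Optimal marginals.** The infimum of $\mathcal C_{\max}$ over all marginals is $\Theta(\gamma^{2H})$, with $\gamma=(1+\sqrt5)/2$ (Theorem 5.1).

**Relation to prior work.** The model, the coefficient $\mathcal C_{\rm out}$, the distortion $\kappa_{\rm mem}$, and the comparison of loggers at matched marginals are due to Anonymous (2027). Their upper bound depends on the logger's cross-time correlations, and their lower bounds choose the marginals together with the logger. Here the marginals are fixed first. Our upper bounds hold for all loggers with those marginals, and our lower bounds must match them exactly. Appendix A credits the techniques we use.

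Table 1: Worst-target outcome coefficient for $H$ binary decisions.

| Work | marginals | logger | coefficient |
|---|---|---|---|
| Yuan et al. (2025) | any in $[0.49,0.51]^H$ | Markov | $O(H)$ |
| Anonymous (2027) | all equal to $1/2$ | worst case | $\infty$ |
| This paper | most in $[0.49,0.51]^H$ | worst case | $2^{(1+o(1))H^2}$ |
| This paper | best with action probabilities $\ge2^{-\alpha H}$, $0<\alpha<1$ | worst case | $2^{\Theta(H^2)}$ |
| This paper | best overall | worst case | $\Theta(\gamma^{2H})$ |

## 2 OUTCOME-ONLY MODEL AND WORST-CASE COVERAGE

We use the model of Anonymous (2027). An MDP has known dynamics, horizon $H$, and unknown reward $r\in[0,1]^d$, where $d=HSA$. The vector $\phi(\tau)\in\{0,1\}^d$ marks the $H$ stage–state–action triples visited by $\tau$. A possibly history-dependent logger $\mu$ generates $n$ independent episodes. Each has outcome $\langle\phi(\tau),r\rangle$ plus conditionally mean-zero, $\sigma$-subgaussian noise. The occupancies $d^\mu=\mathbb E_\mu\phi$ form a polytope $\mathcal K$, and Markov policies attain all of $\mathcal K$.

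The outcome coefficient of a target policy $\pi$ is
$$\mathcal C_{\rm out}(\pi;\mu)=\sup_F\frac{(\mathbb E_\pi F)^2}{\mathbb E_\mu F^2},$$
where $F$ ranges over the additive functionals $\langle\phi(\cdot),v\rangle$ and $0/0=0$. It is finite exactly when $d^\pi$ lies in the span of the logged features. This condition suffices to identify $V^\pi=\langle d^\pi,r\rangle$, and it is necessary for interior rewards (Anonymous, 2027, Theorem 3.1).

The memory distortion is $\kappa_{\rm mem}(\mu)=\sup_F\mathbb E_{\bar\mu}F^2/\mathbb E_\mu F^2$, where $\bar\mu$ is the Markov logger with the same occupancy. For $\omega\in\mathcal K$, we define
$$\mathcal C_{\max}(\omega)=\sup_{\mu:\,d^\mu=\omega}\ \sup_\pi\ \mathcal C_{\rm out}(\pi;\mu),\qquad \kappa_{\max}(\omega)=\sup_{\mu:\,d^\mu=\omega}\kappa_{\rm mem}(\mu).$$
We call $\omega$ *resonant* if some logger with occupancy $\omega$ has $\mathcal C_{\rm out}(\pi;\mu)=\infty$ for some $\pi$.

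**The flag model.** Our sharp results concern one state and two actions, the setting of the XOR and compiler-flag examples of Anonymous (2027). A trajectory is a point $x\in\{0,1\}^H$, a logger is any distribution on the cube, and an occupancy is described by $p=\mathbb E_\mu x$. Additive functionals are affine functions, so
$$\mathcal C_{\max}(p)=\sup_{\mu:\,\mathbb E_\mu x=p}\ \ \sup_{F\text{ affine}}\ \frac{\max_xF(x)^2}{\mathbb E_\mu F^2}.\tag{1}$$
Put $p_{\min}=\min_h\min\{p_h,1-p_h\}$. The standard all-policy coverage coefficient is $1/p_{\min}$.

Let $N(p)$ be the least $n\ge1$ at which some learner has expected suboptimality at most $1/10$ for every reward and every logger with marginals $p$, under standard Gaussian noise.

**Proposition 2.1 (Equivalent views of worst-case coverage).** *In the flag model,*
$$\mathcal C_{\max}(p)-1\ \le\ N(p)\ \le\ O\big(H^2\,\mathcal C_{\max}(p)\log(2\mathcal C_{\max}(p))\big).$$
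*If $p_{\min}>0$, then also $\kappa_{\max}(p)\le\mathcal C_{\max}(p)\le(1+H/p_{\min})\,\kappa_{\max}(p)$.*

The proof is in Appendix B.

## 3 GENERIC IDENTIFICATION

Let $\mathcal T$ be the set of trajectories that have positive probability under some logger. Let $k\le d$ be the rank of their features, and put $M=\binom{|\mathcal T|}{k-1}$. We assume that $\mathcal K$ is not a single point.

**Theorem 3.1 (Almost every occupancy forces identification).** *In every tabular MDP:*

*(a) $\mathcal C_{\max}(\omega)=\infty$ if and only if $\omega$ is resonant. The resonant occupancies lie in at most $M$ hyperplanes, none of which contains $\mathcal K$.*

*(b) Let $\omega$ be uniform on $(1-s)\omega_0+s\mathcal K$, where $\omega_0\in\mathcal K$ and $0<s\le1$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal C_{\max}(\omega)\le\frac{4k^2H^{k/2}M}{s\delta}.$$

*Proof idea.* A logger's occupancy lies in its own logged span, and only finitely many such spans exist. For the quantitative bound, we decompose any additive functional, without cancellation, into members of a fixed family of at most $M$ integer-valued functionals. An integer-valued $G$ satisfies $\mathbb E_\mu G^2\ge|\mathbb E_\mu G|$, and the right side depends only on the occupancy. Appendix B gives the proof.

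**Examples of resonance.** For two flags, the resonant set is the boundary of the unit square together with its diagonals. The XOR example sits where the diagonals cross. For general $H$, two equal marginals always give resonance. If $1,p_1,\dots,p_H$ are linearly independent over $\mathbb Q$, then $p$ is not resonant, because the hyperplanes have integer coefficients.

## 4 THE PRICE OF MEMORY AT WELL-COVERED MARGINALS

In the flag model, Theorem 3.1(b) gives a bound of about $2^{H^2}$. It comes from a union bound over all hyperplanes spanned by trajectories. This exponent turns out to be exact.

**Theorem 4.1 (Typical marginals).** *Let $p$ be uniform on an axis-parallel cube in $[0,1]^H$ of side $s\ge2^{-\sqrt H}$. As $H\to\infty$, with probability tending to one uniformly over such cubes,*
$$2^{H^2-O(H^{5/3})}\ \le\ \mathcal C_{\max}(p)\ \le\ 2^{H^2}.$$

A designer could still hope to select exceptional marginals that are far from all resonances. The next result rules this out unless some action has probability about $2^{-H}$ or less.

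**Theorem 4.2 (Every marginal vector above the threshold).** *There are absolute constants $c>0$ and $H_0$ with the following property. If $H\ge H_0$, $L\le H-4H^{3/4}$, and $p_{\min}\ge2^{-L}$, then*
$$\mathcal C_{\max}(p)\ge2^{c(H-L)^2}.$$

*Proof idea.* The hard loggers follow one signed integer budget $w\cdot x=0$. Unless $w\cdot p=0$, the marginals force occasional violations. If the budget has sufficiently varied solutions, the violation probability can be made $2|w\cdot p|/\|w\|_1$ (Lemma C.1).

A random integer vector from a subspace of dimension $\mathsf r$ has such solutions even when its entries have nearly $\mathsf r$ bits (Lemma C.2). This gives about $2^{\mathsf r^2}$ budgets, and for typical $p$ one of them has $|w\cdot p|\approx2^{-\mathsf r^2}$. For arbitrary $p$, a pigeonhole argument finds an entire subspace of near-resonant budgets. Matching the leading $L$ binary digits of $p$ costs about $L$ dimensions, which explains the term $H-L$. Appendix C gives the proofs.

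**Noise is not needed.** The hard loggers make one initial draw among $O(H)$ trajectories. The resulting sample-size lower bounds also hold with noiseless outcomes (Remark C.1).

## 5 OPTIMAL MARGINALS AND THE COVERAGE THRESHOLD

Let $f_0=0$, $f_1=1$, and $f_{j+1}=f_j+f_{j-1}$, so that $f_H^2\sim\gamma^{2H}/5$.

**Theorem 5.1 (Golden-ratio minimax rate).** *In the flag model, for every $H\ge1$:*

*(a) Every $p\in[0,1]^H$ has $\mathcal C_{\max}(p)\ge f_H^2$.*

*(b) If $p_h=\rho^h$ with $\gamma^{-2}<\rho<1/2$, then*
$$\mathcal C_{\max}(p)\le\frac{1-\rho}{1-2\rho}\cdot\frac{\rho\gamma^2}{\rho\gamma^2-1}\cdot\gamma^{2H}.$$

*(c) If $p_h=4^{-h}$, then $\kappa_{\max}(p)\le43$.*

*In particular, taking $\rho=3/7$ in (b),*
$$f_H^2\ \le\ \inf_p\mathcal C_{\max}(p)\ \le\ 37\,\gamma^{2H}.$$

*Proof idea.* When $\rho<1/2$, each flag is more likely than all later flags combined. Every logger must therefore sometimes make that flag the last one enabled. These events give a triangular system, in which errors grow at most at the Fibonacci rate.

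For the converse, we couple the flags a few at a time. We maintain an event whose indicator agrees on the log with an affine function having a large coefficient. Whatever the remaining marginals are, one of three coupling moves advances that coefficient along the Fibonacci sequence. Appendix D gives the proof.

**Corollary 5.2 (Sharp coverage threshold).** *For fixed $\alpha>0$, as $H\to\infty$,*
$$\inf_{p:\ p_{\min}\ge2^{-\alpha H}}\mathcal C_{\max}(p)=\begin{cases}2^{\Theta(H^2)},&\alpha<1,\\ \Theta(\gamma^{2H}),&\alpha>1.\end{cases}$$

*Proof.* For $\alpha<1$, combine Theorem 4.2 with the upper bound of Theorem 4.1 on $[0.49,0.51]^H$. For $\alpha>1$, apply Theorem 5.1 with $\rho=\max\{3/7,2^{-\alpha}\}$. □

## 6 DISCUSSION AND LIMITATIONS

Balanced marginals are best for a Markov logger, but they leave a logger with memory room to make flags cancel one another. Geometric marginals remove that room. They can bound the memory distortion by a constant for all loggers and horizons, at the cost of exponentially poor coverage. No marginals give a polynomial guarantee, so an efficient worst-case guarantee needs further assumptions on the logger or the rewards.

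**Limitations.** Theorem 3.1 holds in general MDPs, while the matching rates are proved only in the flag model. The constant in Theorem 4.2 is not sharp, and we do not know whether exceptional marginals in $[0.49,0.51]^H$ achieve $2^{(1-\Omega(1))H^2}$. The results of Section 4 are asymptotic, and we do not construct their loggers efficiently. A particular logger or target can be much easier than the worst case.

## A RELATED WORK

**History-dependent logging.** Anonymous (2027) is the closest work. It also uses flag-budget loggers in experiments, with unit costs and equal marginals. Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds for evaluation in POMDPs under history-dependent logging. Those results concern latent states, whereas our trajectories are fully observed.

**Couplings with given marginals.** Joint mixability asks whether given laws admit a coupling with constant sum (Wang and Wang, 2016). Resonance in the flag model is joint mixability of *some* nontrivial weighting of the Bernoulli marginals. Huber and Marić (2017) and Mutti and Semeraro (2023) study attainable and extremal dependence for symmetric Bernoulli marginals.

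**Ill-conditioned binary matrices.** Fibonacci growth for inverses of triangular $0/1$ matrices is classical; see Graham and Sloane (1984), Altınışık et al. (2016), and Kaarnioja (2020). The recursion behind Theorem 5.1(b) is of this kind. Part (a) shows that this growth can be forced at every prescribed mean. Inverses of general $0/1$ matrices have entries of size at most $2^{O(H\log H)}$, and this is attained (Alon and Vu, 1997). The larger scale $2^{H^2}$ here comes from small trajectory probabilities.

**Technical tools.** The qualitative part of Theorem 3.1 parallels nondegeneracy of a linear program with a generic right-hand side. Lemma B.1 uses conformal decomposition (Rockafellar, 1969). Lemma C.2 follows the Fourier and second-moment approach to number partitioning (Borgs et al., 2001). We need a version in which the weights come from a sublattice and the solutions surround the origin. The pigeonhole and second-moment steps that select a budget are standard methods of Diophantine approximation.

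## B WORST-CASE COVERAGE AND GENERIC IDENTIFICATION

**Proof of Proposition 2.1.** *Lower bound.* Let $1\le n<\mathcal C_{\max}(p)-1$. By (1), there are a logger $\mu$ with mean $p$ and a function $F(x)=a+v\cdot(x-p)$ such that
$$\max_xF(x)^2>(n+1)\big(a^2+\operatorname{Var}_\mu(v\cdot x)\big).$$
Necessarily $v\ne0$, so we scale to $\|v\|_1=1$. Then $\max_xF(x)^2\le(|a|+1)^2\le(n+1)(a^2+1/n)$. Hence $\operatorname{Var}_\mu(v\cdot x)<1/n$.

Take the rewards $r_\pm(h,x_h)=\frac12\pm\frac12v_h(x_h-p_h)\in[0,1]$. The two data laws have KL divergence $n\operatorname{Var}_\mu(v\cdot x)/2\le1/2$. By Pinsker's inequality, their total variation is at most $1/2$. The two suboptimalities of any policy sum to $\|v\|_1/2=1/2$. Every learner therefore has expected suboptimality at least $\frac14(1-\frac12)>\frac1{10}$ under one of the two rewards.

*Upper bound.* Theorem 4.2 of Anonymous (2027) gives a learner, not depending on $\mu$, that satisfies for $n\ge2$
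$$\mathbb E[\mathrm{SubOpt}]\le\Big[4\sigma\sqrt{2(d\log5+\log n)}+\sqrt{dH}\Big]\sqrt{\mathcal C_{\rm out}(\pi^\star;\mu)/n}+H/n.$$
Substitute $d=2H$, $\sigma=1$, and $\mathcal C_{\rm out}\le\mathcal C_{\max}(p)$.

*Distortion.* The logger $\bar\mu$ is the product law, so $\mathbb E_{\bar\mu}F^2=a^2+\sum_hv_h^2p_h(1-p_h)$. By Cauchy–Schwarz,
$$\mathbb E_{\bar\mu}F^2\le\max_xF(x)^2\le(1+H/p_{\min})\,\mathbb E_{\bar\mu}F^2.$$
Divide by $\mathbb E_\mu F^2$ and take suprema. □

We return to a general MDP and regard additive functionals as functions on $\mathcal T$. They form a space of dimension $k$. Write $F(\omega)$ for the expectation of $F$ under occupancy $\omega$, and put $\|F\|_{\mathcal K}=\max_{\omega\in\mathcal K}|F(\omega)|$.

Choose $k$ coordinates on which the restricted features $\phi'(\tau)\in\{0,1\}^k$ still have rank $k$. Each set of $k-1$ trajectories with independent features defines, up to sign, an additive functional
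$$G(\tau)=\det\big(\phi'(\tau_1),\dots,\phi'(\tau_{k-1}),\phi'(\tau)\big).$$
It is integer-valued, and $|G|\le H^{k/2}$ by Hadamard's inequality. Let $\mathcal G$ consist of those $G$ with $\|G\|_{\mathcal K}>0$, keeping one sign for each set. Then $|\mathcal G|\le M$.

**Lemma B.1 (Reduction to finitely many functionals).** *Every logger satisfies*
$$\sup_\pi\mathcal C_{\rm out}(\pi;\mu)\ \le\ k\max_{G\in\mathcal G}\frac{\|G\|_{\mathcal K}^2}{\mathbb E_\mu G^2}\ \le\ kH^{k/2}\max_{G\in\mathcal G}\frac{\|G\|_{\mathcal K}}{|G(d^\mu)|}.$$

*Proof.* Given $F$, choose signs $s_\tau\in\{\pm1\}$ with $s_\tau F(\tau)\ge0$. The additive functionals satisfying all these inequalities form a pointed polyhedral cone. Each extreme ray has $k-1$ independent active constraints, so it is spanned by one of the determinants above, up to sign.

By Carathéodory's theorem, $F=\sum_jc_jG_j$ with at most $k$ terms, each in the cone. At every trajectory, no two terms have opposite signs. Consequently
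$$\mathbb E_\mu F^2\ge\sum_jc_j^2\,\mathbb E_\mu G_j^2,\qquad\|F\|_{\mathcal K}^2\le k\sum_jc_j^2\|G_j\|_{\mathcal K}^2.$$
This proves the first inequality. The second follows from $\mathbb E_\mu G^2\ge\mathbb E_\mu|G|\ge|G(d^\mu)|$ and $\|G\|_{\mathcal K}\le H^{k/2}$. □

**Proof of Theorem 3.1.** (a) Resonance implies $\mathcal C_{\max}(\omega)=\infty$. Conversely, suppose $\mathcal C_{\max}(\omega)=\infty$. By Lemma B.1, some $G\in\mathcal G$ has $\inf\mathbb E_\mu G^2=0$ over the loggers with occupancy $\omega$. These loggers form a compact set, so the infimum is attained. The minimizing logger has infinite coefficient for every $\pi$ with $G(d^\pi)\ne0$, so $\omega$ is resonant. Moreover $G(\omega)=0$, which gives the hyperplanes.

(b) Consider a uniform point of a $D$-dimensional convex body, and a linear functional whose range on the body has length $\lambda>0$. Its density is at most $D/\lambda$, because the body contains two cones over any level section with total height $\lambda$.

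Fix $G\in\mathcal G$ and $t\le1/2$. If $|G(\omega)|\le t\|G\|_{\mathcal K}$ somewhere on $\mathcal K$, then the range of $G$ on $(1-s)\omega_0+s\mathcal K$ has length at least $s\|G\|_{\mathcal K}/2$. Since $\dim\mathcal K\le k$, in either case
$$\mathbb P\big(|G(\omega)|\le t\|G\|_{\mathcal K}\big)\le4kt/s.$$
Take $t=s\delta/(4kM)$, apply a union bound, and use Lemma B.1. □

## C BUDGET LOGGERS AND QUADRATIC EXPONENTS

Throughout this appendix, $H$ exceeds a sufficiently large absolute constant. All $o(1)$ terms are uniform in the other parameters.

### C.1 From a nearly balanced budget to a logger

Call a nonzero $w\in\mathbb Z^H$ *rich* if $w\cdot\mathbf 1=0$ and, for every unit vector $g\perp w$, some $z$ in
$$Z(w)=\{z\in\{\pm1\}^H:w\cdot z=0\}$$
has $|g\cdot z|\ge1/2$. The set $Z(w)$ is symmetric. By separation, its convex hull then contains every $u\perp w$ with $\|u\|_2\le1/2$.

Fix a center $p^0$ with $p^0_{\min}\ge\delta>0$ and an integer $m\ge1$. The vector $(p^0-\frac\delta2\mathbf 1)/(1-\delta)$ lies in $[0,1)^H$. Let $x^{(j)}\in\{0,1\}^H$ collect the $j$-th binary digits of its coordinates, and set
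$$\bar p=\sum_{j=1}^m2^{-j}x^{(j)},\qquad p^*=(1-\delta)\bar p+\tfrac\delta2\mathbf 1,\qquad V_m=\{\mathbf 1,x^{(1)},\dots,x^{(m)}\}^\perp.\tag{2}$$
Then $\|p^0-p^*\|_\infty\le2^{-m}$ and $p^*\perp V_m$.

**Lemma C.1 (Budget logger).** *Suppose $\|p-p^*\|_\infty\le\delta/(16\sqrt H)$ and $w\in V_m$ is rich. Put $\varepsilon=2|w\cdot p|/\|w\|_1$. Some logger with marginals $p$ has $\mathbb P(w\cdot x\ne0)=\varepsilon$, and $\mathcal C_{\max}(p)\ge1/\varepsilon$.*

*Proof.* Replacing $w$ by $-w$ if needed, assume $w\cdot p\ge0$. Let $u=2(p-p^*)/\delta$ and $t=w\cdot u/\|w\|_1=\varepsilon/\delta$. Then $0\le t\le\|u\|_\infty\le1/(8\sqrt H)$.

Choose a sign vector $z^\circ$ with $w\cdot z^\circ=\|w\|_1$. The vector $u'=(u-tz^\circ)/(1-t)$ is orthogonal to $w$ and has norm at most $2/7$. It is therefore the mean of a law on $Z(w)$. The logger plays as follows.

- With probability $1-\delta$, it draws from $0,x^{(1)},\dots,x^{(m)}$ with mean $\bar p$.
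- With probability $\delta(1-t)$, it plays $(\mathbf 1+z)/2$, where $z\in Z(w)$ has mean $u'$.
- With probability $\delta t=\varepsilon$, it plays $x^\circ=(\mathbf 1+z^\circ)/2$.

Its mean is $p^*+\delta u/2=p$. The function $F(x)=w\cdot x$ vanishes in the first two branches, and $F(x^\circ)\neq0$. Thus $\mathbb E_\mu F^2=\varepsilon F(x^\circ)^2$, and (1) applies. □

*Remark C.1 (Noiseless outcomes).* Under this logger, the rewards $\frac12\pm w_hx_h/(2\|w\|_1)$ give the same outcomes unless $x^\circ$ is logged. Their suboptimalities sum to $1/2$. Hence $n\le1/(2\varepsilon)$ episodes leave worst-case expected suboptimality at least $1/8$, even at $\sigma=0$. By Carathéodory's theorem, the second branch needs at most $H$ trajectories.

### C.2 Random lattice vectors are rich

We use two standard facts.

- **Subspace counting** (Odlyzko, 1988). Over any field, an affine subspace of codimension $j$ contains at most a $2^{-j}$ fraction of $\{0,1\}^H$. Indeed, some $H-j$ coordinates determine its points.
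- **Hanson–Wright** (Rudelson and Vershynin, 2013). There is an absolute $c'>0$ such that a uniform sign vector $z$ satisfies $\mathbb P(|z^\top Az-\operatorname{tr}A|>t)\le2\exp(-c'\min\{t^2/\|A\|_F^2,\,t/\|A\|_{\rm op}\})$.

**Lemma C.2 (Rich vectors in a sublattice).** *There is an absolute $c_0\in(0,1/12]$ with the following property. Let $V\subseteq\mathbf 1^\perp$ have dimension $\mathsf r\ge H^{3/4}$. For a linear form $\ell$, give $V$ the Euclidean norm $\|v\|_\ell^2=\|v\|_2^2+\ell(v)^2$. Suppose $\Lambda=V\cap\mathbb Z^H$ contains independent vectors $b_1,\dots,b_{\mathsf r}$ with $\|b_i\|_\ell\le B$, and that*
$$H\le B\le2^{c_0\mathsf r},\qquad B^6\le Q\le2^{\mathsf r}B^{-6}.$$
*Let $\zeta$ have density $Q^{-\mathsf r}\exp(-\pi\|v\|_\ell^2/Q^2)$ on this Euclidean space, and let $w$ be its nearest point in $\Lambda$. Then $\|w-\zeta\|_\ell\le B^2$. With probability $1-o(1)$, the vector $w$ is rich and $\|w\|_\ell\le Q\sqrt{\mathsf r}$.*

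*Proof roadmap.* We write the second-moment matrix of $Z(w)$ as a Fourier integral. Low frequencies contribute positively in every direction $g\perp w$. We bound the remaining frequencies in mean-square Frobenius norm, which handles all $g$ at once.

*Proof.* Rounding coefficients in the basis $b_i$ gives $\|w-\zeta\|_\ell\le\mathsf rB\le B^2$. The norm $\|\zeta\|_\ell$ concentrates around $Q\sqrt{\mathsf r/(2\pi)}$. Each coordinate of $\zeta$ is a centered Gaussian with variance at most $Q^2/(2\pi)$. Thus, with probability $1-o(1)$,
$$0<\|w\|_\ell\le Q\sqrt{\mathsf r},\qquad\|w\|_\infty\le Q\log H.\tag{3}$$

Let $z$ be a uniform sign vector and $x=(\mathbf 1+z)/2$, so that $w\cdot x=w\cdot z/2$ is an integer. For a unit vector $g\perp w$, put
$$J(g)=\mathbb E_z\big[((g\cdot z)^2-\tfrac14)\mathbf 1\{w\cdot x=0\}\big]=\int_{-1/2}^{1/2}\mathbb E_z\big[((g\cdot z)^2-\tfrac14)e^{2\pi i\theta w\cdot x}\big]\,d\theta.$$
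If $J(g)>0$ for all such $g$, then $w$ is rich. We split the integral at $|\theta|=\theta_0:=H^{-1/4}/Q$.

*Step 1: low frequencies.* Assume (3). For $|\theta|\le\theta_0$, put $t_h=\pi\theta w_h$. By independence of the signs, the integrand equals
$$\Big(\prod_h\cos t_h\Big)\Big[\tfrac34+\sum_hg_h^2\tan^2t_h-\Big(\sum_hg_h\tan t_h\Big)^2\Big].$$
We have $|t_h|\le\pi H^{-1/4}\log H\le1$, so $|\tan t_h-t_h|\le|t_h|^3$. Since $\sum_hg_ht_h=0$, the subtracted square is at most $\sum_ht_h^6=o(1)$. The bracket is therefore at least $1/2$.

The product is positive. For $|\theta|\le1/(QH)$, it is at least $1-\frac12\sum_ht_h^2\ge1/2$. Low frequencies thus contribute at least $1/(2QH)$.

Let $\mathcal I=\{\theta:\theta_0<|\theta|\le1/2\}$ and
$$\mathcal E=\int_{\mathcal I}\mathbb E_z\big[zz^\top e^{2\pi i\theta w\cdot x}\big]\,d\theta.$$
The rest of $J(g)$ is the Frobenius inner product of $\mathcal E$ with $gg^\top-I/(4H)$, a matrix of Frobenius norm at most $2$. It remains to show that $\|\mathcal E\|_F<1/(4QH)$ with probability $1-o(1)$.

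*Step 2: Poisson summation.* In the rest of the proof, inner products and volumes on $V$ refer to $\|\cdot\|_\ell$. Let $\Lambda^*\subset V$ be the dual lattice. For $y\in\mathbb R^H$, let $\tilde y\in V$ represent the form $v\mapsto v\cdot y$. The map $y\mapsto\tilde y$ has rank $\mathsf r$, sends $\mathbb Z^H$ into $\Lambda^*$, and satisfies $\|\tilde y\|_\ell\le\|y\|_2$.

The mass function of $w$ is the restriction to $\Lambda$ of the Gaussian density convolved with the indicator of the Voronoi cell. The Fourier transform of that indicator is bounded by the covolume of $\Lambda$. Poisson summation therefore gives, for $y\in V$,
$$\big|\mathbb Ee^{2\pi i\langle w,y\rangle_\ell}\big|\le\Theta(y):=\sum_{u\in\Lambda^*}e^{-\pi Q^2\|y-u\|_\ell^2}.$$
Let $(z',x')$ be an independent copy of $(z,x)$. Expanding the square and using $(z\cdot z')^2\le H^2$,
$$\mathbb E\|\mathcal E\|_F^2\le H^2\,\mathbb E_{x,x'}\iint_{\mathcal I^2}\Theta(\theta\tilde x-\theta'\tilde x')\,d\theta\,d\theta'.\tag{4}$$

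*Step 3: the integral for a fixed pair.* Any $j$ independent vectors of $\Lambda^*$ span a parallelepiped of volume at least $B^{-j}$. To see this, note that their pairings with $b_1,\dots,b_{\mathsf r}$ form an integer matrix with a nonzero $j\times j$ minor. That minor has magnitude at most $B^j$ times the volume.

Let $W=\operatorname{span}\{\tilde x,\tilde x'\}$, $j=\dim W$, and $\Gamma=\Lambda^*\cap W$. By the volume bound, every $u\in\Lambda^*\setminus W$ is at distance at least $B^{-3}/H\ge B^{-4}$ from $W$. Also
$$\|y-u\|_\ell^2\ge B^{-3}\sum_i\langle y-u,b_i\rangle_\ell^2,$$
and $u$ is determined by the integers $\langle u,b_i\rangle_\ell$. We use each of these two lower bounds for half of the exponent. For $y\in W$, the terms of $\Theta(y)$ with $u\notin W$ then total at most
$$e^{-\pi Q^2B^{-8}/2}\Big(\sup_t\sum_{n\in\mathbb Z}e^{-\pi(n-t)^2}\Big)^{\mathsf r}\le2^He^{-H^4}.$$

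Let $I_\Gamma$ be the contribution of the terms $u\in\Gamma$ to the double integral in (4). The map $(\theta,\theta')\mapsto\theta\tilde x-\theta'\tilde x'$ is a surjective homomorphism from $(\mathbb R/\mathbb Z)^2$ to $W/\Gamma$. It therefore preserves uniform measure. Integrating over the whole torus gives
$$I_\Gamma\le Q^{-j}/\operatorname{covol}(\Gamma)\le(B/Q)^j.\tag{5}$$

Call the pair *regular* if $\tilde x,\tilde x'$ is a basis of $\Gamma$ and
$$\|a\tilde x+a'\tilde x'\|_\ell^2\ge\tfrac{\mathsf r}{16}(a^2+a'^2)\quad\text{for all real }a,a'.\tag{6}$$
For a regular pair, unfolding the sum over $\Gamma$ improves (5) to
$$I_\Gamma\le\int_{|a|\ge\theta_0}\int_{\mathbb R}e^{-\pi Q^2\mathsf r(a^2+a'^2)/16}\,da'\,da\le\frac{32}{Q^2\mathsf r}\,e^{-\pi Q^2\mathsf r\theta_0^2/32}\le Q^{-2}e^{-H^{1/4}/11}.$$

*Step 4: irregular pairs are rare.* Subspace counting gives $\mathbb P(j=0)\le4^{-\mathsf r}$ and $\mathbb P(j\le1)\le3\cdot2^{-\mathsf r}$.

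Suppose $j=2$ but the pair is not a basis of $\Gamma$. The sublattice it generates has index at most $HB^2\le B^3$. Hence there are a prime $q\le B^3$ and residues $(a,a')\ne(0,0)$ modulo $q$ with $a\tilde x+a'\tilde x'\in q\Lambda^*$. This says that $ax+a'x'$ is orthogonal to $\Lambda$ modulo $q$.

Since $\Lambda\cap q\mathbb Z^H=q\Lambda$, the image of $\Lambda$ in $\mathbb F_q^H$ has dimension $\mathsf r$. By subspace counting, each triple $(q,a,a')$ occurs with probability at most $2^{-\mathsf r}$. The total probability is at most $B^92^{-\mathsf r}$.

For (6), let $\Pi$ be the standard orthogonal projection onto $V\cap\ker\ell$, which has rank $\mathsf r_0\ge\mathsf r-1$. Then $\|\tilde y\|_\ell\ge\|\Pi y\|_2$ and $\Pi x=\Pi z/2$. By Hanson–Wright, there is an absolute $c_1>0$ such that, with probability at least $1-6e^{-c_1\mathsf r}$,
$$z^\top\Pi z\ge\tfrac34\mathsf r_0,\qquad z'^\top\Pi z'\ge\tfrac34\mathsf r_0,\qquad|z^\top\Pi z'|\le\tfrac14\mathsf r_0.$$
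These inequalities imply (6).

*Step 5: conclusion.* Substituting into (4),
$$\frac{Q^2}{H^2}\mathbb E\|\mathcal E\|_F^2\le e^{-H^{1/4}/11}+B^2\big(B^92^{-\mathsf r}+6e^{-c_1\mathsf r}\big)+3BQ2^{-\mathsf r}+Q^24^{-\mathsf r}+Q^22^He^{-H^4}.$$
For small enough $c_0$, the second term is $e^{-\Omega(\mathsf r)}$. Since $Q2^{-\mathsf r}\le B^{-6}$ and $B\ge H$, the whole right side is $O(H^{-5})$. Markov's inequality gives $\mathbb P(\|\mathcal E\|_F\ge1/(4QH))=O(1/H)$. □

### C.3 Proof of Theorem 4.2

Apply (2) with $p^0=p$, $\delta=2^{-L}$, and $m=\lceil L+\log_2(16\sqrt H)\rceil$. The distance hypothesis of Lemma C.1 then holds. Set
$$\mathsf r=\lfloor(H-m-2)/3\rfloor,\qquad K=\lfloor2^{c_0\mathsf r/2}\rfloor.$$
For large $H$, we have $\mathsf r\ge(H-L)/4\ge H^{3/4}$ and $K^{\mathsf r}\ge H^H\ge H^{m+2}$.

Classify the vectors $v\in\{0,\dots,K-1\}^H$ by the values
$$v\cdot\mathbf 1,\quad v\cdot x^{(1)},\ \dots,\ v\cdot x^{(m)},\quad\lfloor K^{\mathsf r}\,v\cdot p\rfloor.$$
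There are at most $(HK)^{m+2}K^{\mathsf r}$ classes. Some class therefore has at least $K^{H-m-2-2\mathsf r}\ge K^{\mathsf r}$ elements.

An affine subspace of dimension below $\mathsf r$ contains at most $K^{\mathsf r-1}$ grid points. So this class has $\mathsf r$ independent differences $b_1,\dots,b_{\mathsf r}$. They lie in $V_m$ and satisfy $\|b_i\|_\infty\le K$ and $|b_i\cdot p|\le K^{-\mathsf r}$.

Let $V$ be their span, and let $\ell(v)=K^{\mathsf r}\,v\cdot p$. Then $\|b_i\|_\ell\le K\sqrt{H+1}\le B:=2^{c_0\mathsf r}$. Since $c_0\le1/12$, Lemma C.2 applies with $Q=B^6$. It yields a rich $w\in V_m$ with $|w\cdot p|\le K^{-\mathsf r}Q\sqrt{\mathsf r}$. By Lemma C.1 and $\|w\|_1\ge1$,
$$\mathcal C_{\max}(p)\ge\frac{K^{\mathsf r}}{2Q\sqrt{\mathsf r}}\ge2^{c_0\mathsf r^2/4}\ge2^{c_0(H-L)^2/64}.\qquad\square$$

### C.4 Proof of Theorem 4.1

*Upper bound.* In the flag model, $k=H+1$ and $M\le2^{H^2}/H!$. Theorem 3.1(b) with $\delta=1/H$ gives $\mathcal C_{\max}(p)\le2^{H^2}$ for large $H$.

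*Step 1: Gaussian smoothing.* For the lower bound, let $p^0$ be uniform on the cube, let $g\sim N(0,I)$ be independent, and put $\nu=s/H^4$. The law of $p=p^0+\nu g$ is within total variation $\mathbb E\|\nu g\|_1/s\le H^{-3}$ of uniform. It therefore suffices to treat this $p$.

Put $\delta=s/H^2$. With probability at least $1-2/H$, we have $p^0_{\min}\ge\delta$. Fix such a $p^0$, and apply (2) with $m=\lceil\log_2(H^2/\nu)\rceil\le2\sqrt H$. Then $\|p^0-p^*\|_\infty\le\nu/H^2$. The distance hypothesis of Lemma C.1 holds whenever $\|g\|_\infty\le H$, which has probability $1-o(1)$.

*Step 2: a family of rich budgets.* Take $V=V_m$ and $\ell=0$, so $\mathsf r\ge H-m-1$. By Cramer's rule, $V$ is spanned by integer vectors with at most $m+2$ nonzero entries, each of magnitude at most $(m+1)!$. Lemma C.2 thus applies with $B=2^{H^{2/3}}$ and $Q=2^{\mathsf r}B^{-6}$.

Let $w,w'$ be independent outputs of that lemma, each conditioned on being rich with norm at most $Q\sqrt{\mathsf r}$. They are independent of $g$. Let $\vartheta\in[0,\pi/2]$ be the angle between their lines.

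Given $w$, consider the Gaussian $\zeta'$ that is rounded to $w'$. Its component orthogonal to $w$ has density at most $2Q^{-(\mathsf r-1)}$, where the factor $2$ accounts for the conditioning. If $\vartheta=0$, that component has norm at most $B^2$. Hence
$$\mathbb P(\vartheta=0)\le\eta/H,\qquad\text{where }\ \eta:=2H(2B^2/Q)^{\mathsf r-1}=2^{-H^2+O(H^{5/3})}.$$

If $\sin\vartheta\le1/100$, the component has norm at most $Q\sqrt{\mathsf r-1}/50$. An $n$-dimensional ball of radius $R\sqrt n$ has volume at most $(5R)^n$. This event therefore has probability at most $2\cdot10^{-(\mathsf r-1)}$.

If $\vartheta\ne0$, integrality gives $\|w\|_2\|w'\|_2\sin\vartheta\ge1$, so $1/\sin\vartheta\le Q^2\mathsf r\le4^{\mathsf r}$. Finally, $\sin\vartheta\to1$ in probability, because $\zeta'$ is isotropic before conditioning and the rounding error is $o(Q)$. Together these facts give
$$\mathbb E\big[\mathbf 1\{\vartheta\ne0\}/\sin\vartheta\big]\le1+o(1).$$

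*Step 3: second moment over the marginals.* Write $\hat w=w/\|w\|_2$, and let
$$X(g)=\mathbb P_w\big(|\hat w\cdot p|\le\nu\eta\big).$$
For fixed $w$, we have $w\perp p^*$. So $\hat w\cdot p/\nu$ is Gaussian with variance one and mean of magnitude at most $H^{-3/2}$. Thus $\mathbb EX=(1+o(1))\,2\eta/\sqrt{2\pi}$.

For nonparallel $w,w'$, the two corresponding Gaussians have joint density at most $1/(2\pi\sin\vartheta)$. Therefore
$$\mathbb EX^2\le\eta\,\mathbb P(\vartheta=0)+\frac{4\eta^2}{2\pi}(1+o(1))\le(1+o(1))(\mathbb EX)^2.$$
By Cauchy–Schwarz, $X>0$ with probability $1-o(1)$. On that event, some rich $w\in V_m$ has $2|w\cdot p|/\|w\|_1\le2\nu\eta\le\eta$. Lemma C.1 gives $\mathcal C_{\max}(p)\ge1/\eta$. □

## D THE GOLDEN-RATIO BOUNDS

### D.1 Proof of Theorem 5.1(a)

For $H=1$, take a constant $F$ in (1). Now let $H\ge2$. Formula (1) is invariant under permuting and complementing flags, so we may assume $p_1\le\dots\le p_H\le1/2$.

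We work on $[0,1]$ with Lebesgue measure $|\cdot|$. A logger is specified by sets $X_h$ with $|X_h|=p_h$, and we may construct these sets in any order.

Say that a set has *slope* $y$ if its indicator is an affine function of the indicators constructed so far, with coefficient $y$ on $\mathbf 1_{X_1}$. We carry one such representation with each set and write $y(\cdot)$ for its slope. Slopes add under disjoint unions and subtract under nested differences. Each $X_h$ with $h\ne1$ has slope zero.

*Invariant.* Suppose $n\ge2$ flags have been constructed. Let $a\le b$ be the two smallest unused marginals, with a missing value read as $1/2$. These two numbers never decrease. We maintain sets $T\subseteq E$ and sets $U,W$ disjoint from $E$. Up to a common change of sign in the slopes, they satisfy:

| set | $T$ | $E$ | $U$ | $W$ |
|---|---|---|---|---|
| slope | $\ge f_{n-1}$ | $\ge f_n$ | $\le-f_{n-2}$ | $\le-f_{n-1}$ |
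| measure | $\le a$ | $\le a+b$ | $\le a$ | $\le b$ |

For $n=2$, choose $X_1\subseteq X_2$ and take $T=E=X_1$, $U=\emptyset$, and $W=X_2\setminus X_1$. While at least two flags remain, one of the following cases applies.

*Case 1: some $q\in\{a,b\}$ satisfies $|E|\le q\le|E|+a$.* This includes $|E|\le a$. Since $q\le1/2\le1-|W|$, we can give the flag with marginal $q$ a set $X$ with $E\subseteq X\subseteq W^c$. Update
$$(T,E,U,W)\leftarrow\big(X\setminus E,\ (X\setminus E)\cup W,\ T,\ E\big).$$
After reversing the sign, the new slopes are $y(E)$, $y(E)-y(W)$, $-y(T)$, and $-y(E)$. The new measures are at most $a$, $a+b$, $a$, and $b$. The invariant holds at $n+1$.

*Case 2: $a<|E|$ and $|E|+a<b$.* Give the flag with marginal $a$ a set $X$ with $T\subseteq X\subseteq E$. Update
$$(T,E,U,W)\leftarrow\big(E\setminus X,\ (E\setminus X)\cup T,\ X\setminus T,\ (X\setminus T)\cup U\big).$$
The new slopes are $y(E)$, $y(E)+y(T)$, $-y(T)$, and $-y(T)+y(U)$. All four measures are at most $|E|+a<b$, and $b$ is now the smallest unused marginal. The invariant holds at $n+1$.

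*Case 3: $b<|E|$.* Choose $T\subseteq X\subseteq E$ with $|X|=a$. Choose $R\subseteq X$ of measure $a+b-|E|\in[0,a]$ such that either $R\subseteq T$ or $T\subseteq R$. The set $X'=R\cup(E\setminus X)$ has measure $b$. Assign $X$ and $X'$ to the two flags.

Since $\mathbf 1_R=\mathbf 1_X+\mathbf 1_{X'}-\mathbf 1_E$, the set $R$ has slope $-y(E)$. Therefore $R\triangle T$ and its complement in $X$ have slopes $y(E)+y(T)$ and $-y(E)-y(T)$, in some order. Call the positive one $X^+$ and the negative one $X^-$. Update
$$(T,E,U,W)\leftarrow\big(X^+,\ E\setminus X^-,\ X^-,\ X^-\big).$$
Here $y(X^+)=-y(X^-)\ge f_{n+1}$ and $y(E\setminus X^-)\ge f_{n+2}$. Also $|X^\pm|\le a$ and $|E\setminus X^-|\le a+b$. The invariant holds at $n+2$.

If one flag remains, use the construction of Case 1 with $q=a$ when $|E|\le a$, and that of Case 2 otherwise. Only the slope of the final $E$ is needed.

We obtain an affine function $F$ that equals $\mathbf 1_E-\frac12$ on the log and has a coefficient of magnitude at least $f_H$ on $x_1$. Thus $\mathbb E_\mu F^2=1/4$ and $\max_x|F(x)|\ge f_H/2$. Formula (1) completes the proof. □

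### D.2 Proof of Theorem 5.1(b) and (c)

Let $p_h=\rho^h$ with $0<\rho<1/2$, and fix any logger $\mu$ with these marginals. Set $x_0=1$ and write $F=\sum_{i=0}^Hv_ix_i$.

For $0\le i\le H$, let $A_i$ be the set of trajectories with $x_i=1$ and $x_j=0$ for all $j>i$. These sets are disjoint, and
$$\mu(A_i)\ge\rho^i-\sum_{j>i}\rho^j\ge\frac{1-2\rho}{1-\rho}\,\rho^i.$$
With $\beta_i=\min_{A_i}|F|$, it follows that
$$\sum_i\rho^i\beta_i^2\le\frac{1-\rho}{1-2\rho}\,\mathbb E_\mu F^2.\tag{7}$$

Let $P_i$ and $N_i$ be the sums of the positive and negative parts of $v_0,\dots,v_i$, with $P_{-1}=N_{-1}=0$. Define
$$\Phi_i=\max\{P_i,N_i\}+\gamma^{-1}\min\{P_i,N_i\}.$$
This expression is increasing in both arguments.

If $v_i\ge0$, evaluating $F$ at a minimizer of $|F|$ on $A_i$ gives $v_i\le N_{i-1}+\beta_i$. Since $1+\gamma^{-1}=\gamma$,
$$\Phi_i\le P_{i-1}+\gamma N_{i-1}+\beta_i\le\gamma\Phi_{i-1}+\beta_i.$$
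The case $v_i<0$ is symmetric. Hence $\Phi_i\le\sum_{j\le i}\gamma^{i-j}\beta_j$.

For (b), we have $\max_x|F(x)|\le\Phi_H$. Cauchy–Schwarz gives
$$\max_xF(x)^2\le\gamma^{2H}\Big(\sum_{j\ge0}(\rho\gamma^2)^{-j}\Big)\sum_j\rho^j\beta_j^2.$$
Sum the geometric series and apply (7). At $\rho=3/7$, the resulting constant is less than $37$.

For (c), take $\rho=1/4$. Since $|v_i|\le\Phi_i$,
$$2^{-i}|v_i|\le\sum_{j\le i}(\gamma/2)^{i-j}\,2^{-j}\beta_j.$$
Young's convolution inequality and (7) give $\sum_i4^{-i}v_i^2\le\frac32(1-\gamma/2)^{-2}\,\mathbb E_\mu F^2\le42\,\mathbb E_\mu F^2$. Therefore
$$\mathbb E_{\bar\mu}F^2=(\mathbb E_\mu F)^2+\sum_{h=1}^Hp_h(1-p_h)v_h^2\le43\,\mathbb E_\mu F^2.\qquad\square$$
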